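\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[nameinlink,capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tp}{top}

\title{Lindahl Prices and the Limits of Efficient Core Auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In participatory budgeting, a committee lies in the $\theta$-approximate core if no group of voters can spend a $\theta$ fraction of its share of the budget on a committee that all its members prefer. Munagala, Shen, and Wang showed how to audit this property with Lindahl prices, and asked for a systematic account of what can be audited efficiently. We show that prices determine the answer up to a square.

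Fix any finite set of monotone utility functions that voters may use. Using the Unique Games Theorem and assuming $\NP\ne\coNP$, we prove two results whose constants do not depend on this set. First, if some polynomial time algorithm audits the core within a factor $\alpha$, then Lindahl prices audit it within $O(\alpha^2)$. Second, if every election has a committee with an efficiently checkable proof of lying in the $\theta$-approximate core, then every election has an $\Omega(\theta^2)$-approximately Lindahl priceable committee, and one can be found in polynomial time. We show unconditionally that the square in the second result is optimal: for suitable utility functions, prices on pairs of candidates are quadratically stronger than Lindahl prices. The first result extends to other fairness notions, and under the same assumptions it rules out every constant factor audit of the sub-core.
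\end{abstract}

\section{Introduction}
In \emph{participatory budgeting}, $n$ voters choose from a set $C$ of $m$ candidates. Candidate $j$ has size $s_j>0$, and the outcome is a \emph{committee} $W\subseteq C$ whose total size $s(W)$ is at most $k$. A \emph{multiwinner election} has unit sizes and integer $k$. Voter $i$ has a utility function $U_i$ on sets of candidates. We assume only that $U_i$ is monotone, so candidates may be substitutes or complements.

\paragraph{Core Stability.}
Let $R=n/k$. Voter $i$ \emph{objects} to $W$ with $T$ if $U_i(T)>U_i(W)$. The stability of $W$ is measured by
\[
\theta_c(W)=R\cdot\min_{T\subseteq C}\ \frac{s(T)}{|\{i: i\text{ objects to $W$ with }T\}|},
\]
where a ratio with denominator zero is infinite. The committee is in the $\theta$-approximate core if $\theta_c(W)>\theta$. Every election has a committee with $\theta_c=\Omega(1)$~\cite{JMW,SN}. The proofs of this fact give no efficient way to find such a committee in general, or to convince anyone that it has been found.

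\paragraph{Lindahl Priceability.}
The classical evidence for stability is a system of personal prices~\cite{Foley}. Munagala, Shen, and Wang~\cite{MSW} turned it into the following measure.

\begin{definition}
The \emph{Lindahl priceability ratio} $\theta_\ell(W)$ is the supremum of all $\theta$ for which there are prices $p_{ij}\ge0$ such that
\begin{enumerate}
\item $\sum_i p_{ij}\le R s_j$ for every candidate $j$, and
\item $\sum_{j\in T}p_{ij}\ge\theta$ whenever $i$ objects to $W$ with $T$.
\end{enumerate}
\end{definition}

Summing over the objecting voters shows $\theta_\ell\le\theta_c$. For additive utilities, it is shown in~\cite{MSW} that the two ratios are within a logarithmic factor, which gives an efficient approximate audit. A similar program audits a weaker notion, the \emph{sub-core}.

\paragraph{Auditing Without Prices.}
That paper ends by asking for a systematic study of efficient auditing. Its audits all come from prices, but an auditor could also use semidefinite programming or any other algorithm. A city could go further, and choose its committee so that some ingenious proof of stability is available. This leads to our question.
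\begin{quote}
For a given class of preferences, how much more stability can an arbitrary efficient method establish than Lindahl prices can?
\end{quote}
We formalize classes of preferences as in the theory of constraint satisfaction.

\begin{definition}
A \emph{domain} $\U$ is a set of monotone functions $u:2^{[d]}\to\mathbb Z_{\ge0}$, where $d$ may depend on $u$. In an election \emph{over} $\U$, the ballot of voter $i$ consists of some $u\in\U$ and a list $(j_1,\dots,j_d)$ of distinct candidates, and $U_i(T)=u(\{r:j_r\in T\})$.

An \emph{$\alpha$-audit} for $\U$ is a deterministic polynomial time algorithm that, given a multiwinner election over $\U$ and a committee, returns a number in $[\theta_c/\alpha,\theta_c]$.

For $\theta\in(0,1]$, the domain is \emph{$\theta$-certifiable} if some polynomial time verifier behaves as follows on every multiwinner election over $\U$: it accepts at least one committee together with a proof of polynomial length, and every committee it accepts has $\theta_c\ge\theta$.
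\end{definition}

Certifiability asks for very little, since the committee and its proof may take unlimited time to find. In particular, a polynomial time voting rule that guarantees $\theta_c\ge\theta$ makes the domain $\theta$-certifiable, because the verifier can rerun the rule.

\subsection{Our Results}
\cref{thm:audit,thm:cert} and their consequences use the Unique Games Theorem (\cref{lem:ug}). It was conjectured by Khot~\cite{Khot} and is proved in a recent preprint~\cite{UGT}. A reader who prefers may treat it as an assumption. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. In particular, they do not depend on the length of the ballots.

\paragraph{Auditing a Given Committee.}
In \cref{sec:hard} we show that any efficient audit forces an approximate equivalence between the core and priceability.

\begin{theorem}\label{thm:audit}
Assume $\NP\ne\coNP$. If a finite domain $\U$ has an $\alpha$-audit, then in every election over $\U$, with arbitrary sizes, every committee satisfies $\theta_\ell\le\theta_c\le O(\alpha^2)\cdot\theta_\ell$.
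\end{theorem}

The theorem holds for every \emph{local monotone} notion of objection, with both ratios defined from that notion. This means that whether a voter objects depends only on her function $u$ and on the positions of her list that lie in $W$ and in $T$, that an objection survives enlarging $T$, and that nobody objects with $T=\varnothing$. The sub-core is an example.

\paragraph{Choosing a Committee That Can Be Certified.}
In \cref{sec:alg} we prove the corresponding statement for voting rules.

\begin{theorem}\label{thm:cert}
Assume $\NP\ne\coNP$. If a finite domain $\U$ is $\theta$-certifiable, then every election over $\U$, with arbitrary sizes, has a committee with $\theta_\ell=\Omega(\theta^2)$. Such a committee and its prices can be computed in polynomial time.
\end{theorem}

On a finite domain, $\theta_\ell$ is computable in polynomial time (\cref{lem:lp}). Every election uses finitely many utility functions. The two theorems therefore classify all domains.

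\begin{corollary}\label{cor:dich}
Assume $\NP\ne\coNP$, and let $\U$ be any domain. In the following statements, algorithms may depend on the subdomain but constants may not.
\begin{enumerate}
\item All finite subdomains have constant factor audits if and only if $\theta_c$ is at most a constant times $\theta_\ell$ in all elections over $\U$.
\item The following are equivalent: all finite subdomains are certifiable with a positive constant; all finite subdomains have polynomial time rules guaranteeing a positive constant $\theta_c$; all elections over $\U$ have committees with $\theta_\ell$ at least a positive constant.
\end{enumerate}
\end{corollary}

\paragraph{The Square Is Necessary.}
In \cref{sec:gap} we show, with no complexity assumption, that \cref{thm:cert} is tight up to a constant factor.

\begin{theorem}\label{thm:tight}
For every integer $\lambda\ge8$, there is a domain consisting of one function that is $\Omega(1/\lambda)$-certifiable, and a multiwinner election over it in which every committee has $\theta_\ell\le20/\lambda^2$.
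\end{theorem}

\paragraph{Applications.}
To prove hardness it now suffices to exhibit elections on which prices do badly. In \cref{sec:apps} we deduce that, unless $\NP=\coNP$, neither the sub-core nor the core of approval elections has a constant factor audit. For these two problems, \cite{MSW} proves hardness of exact auditing and hardness below the factor $1+1/e$, respectively. We also show that additive utilities lie on the positive side of \cref{cor:dich}(2), and that matroid rank utilities lie on the negative side.

\paragraph{Techniques.}
The linear program for $\theta_\ell$ gives each voter her own random committee. These committees share only their marginals, and we must replace them by one committee. A reduction from Unique Games converts any efficient audit into an averaging operation on the voters' random committees, at a cost of a factor $O(\alpha)$. One application weakens the correlations between candidates. A second makes the inclusion probabilities almost deterministic, so that voters can share a committee. We then recurse on the small remainder. The two applications account for the square.

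\subsection{Related Work}
\paragraph{Core and Prices.}
The core of a public goods economy can be larger than its set of Lindahl allocations~\cite{Muench}, and the same holds in approval elections~\cite{MSW,Berker}. Becker, Greger, and Peters~\cite{BGP} proved that the core of an approval election is nonempty. Testing a given committee is $\coNP$-complete~\cite{Brill}. For monotone utilities, Jiang, Munagala, and Wang~\cite{JMW} guarantee $\theta_c\ge1/32$, and Song and Nguyen~\cite{SN} guarantee $1/6.24$ by pricing entire outcomes. \cref{sec:alg} adapts the multiplicative weights and iterated rounding ideas of~\cite{CJMW,JMW} to prices on candidates. Pyne and Verma~\cite{PV} study the complexity of a utility approximation to the core for divisible goods.

\paragraph{Prices and Computation.}
Nisan and Segal~\cite{NS} showed that verifying efficiency requires communicating supporting prices, which in their setting are attached to whole outcomes. Roughgarden and Talgam-Cohen~\cite{RT} showed that the existence of pricing equilibria has algorithmic consequences. Our implication runs in the other direction, from algorithms to prices.

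\paragraph{Optimality of Relaxations.}
Our reduction follows the long code framework of~\cite{KKMO,Rag} and uses the invariance principle~\cite{MOO}. The closest results convert linear programming gaps into Unique Games hardness. Kumar, Manokaran, Tulsiani, and Vishnoi~\cite{KMTV} do so without loss when \emph{every} monotone constraint must be satisfied. For the core, one must instead control how many voters are satisfied, and \cref{thm:tight} shows that the linear program can then be beaten. Khot and Saket~\cite{KS} treat general constraint satisfaction problems, with a loss polynomial in the arity. \cref{cor:dich} needs a loss that is independent of the arity.

\section{Mathematical Program for $\theta_\ell$}\label{sec:lp}
We attach to each voter a monotone predicate $f_i:2^C\to\{0,1\}$ that depends only on the candidates on her ballot. We use two kinds: the \emph{objection predicates} of a fixed committee, and the \emph{target predicates} $U_i(T)\ge t_i$. A set $T$ \emph{satisfies} $i$ if $f_i(T)=1$, and $\sat(T)$ is the fraction of voters it satisfies. For a vector $p$, write $p(T)=\sum_{j\in T}p_j$. For $x\in\mathbb R^C_{\ge0}$, let
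\begin{align}
h_i(x)&=\max\Big\{\sum_{T:f_i(T)=1}\mu_T\ :\ \mu\ge0,\ \sum_{T\ni j}\mu_T\le x_j\ \ \forall j\Big\}\notag\\
&=\min\{p\cdot x\ :\ p\ge0,\ p(T)\ge1\text{ whenever }f_i(T)=1\}.\label{eq:dual}
\end{align}
The equality is LP duality, and $h_i=\infty$ if $f_i(\varnothing)=1$. The function $h_i$ is homogeneous and superadditive. Put $\phi_i=\min(1,h_i)$ and $\phi=\frac1n\sum_i\phi_i$. Then $\phi_i(x)$ is the largest probability of satisfying $i$ with a random set whose marginals are at most $x$, and it is continuous in $x$. The next lemma extends the duality in~\cite{MSW}.

\begin{lemma}\label{lem:lp}
For the objection predicates of $W$,
\[
\theta_c(W)=\min_{T\subseteq C}\frac{s(T)}{k\sat(T)},\qquad
\theta_\ell(W)=\min_{x\in[0,1]^C}\frac{s\cdot x}{k\,\phi(x)}.
\]
On a finite domain, $\theta_\ell$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
The first formula is the definition. By scaling, $R/\theta_\ell$ is the least $\Lambda$ for which some $p\ge0$ has $\sum_ip_{ij}\le\Lambda s_j$ for all $j$, and $p_i(T)\ge1$ whenever $f_i(T)=1$. On a finite domain this program has polynomial size. Its dual maximizes $\sum_ih_i(x)$ subject to $s\cdot x\le1$. Scaling $x$ down preserves the ratio of these two quantities and makes $h_i(x)=\phi_i(x)$.
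\end{proof}

We will also use the following consequence of Chebyshev's inequality. If $X$ is a sum of independent $[0,1]$-valued variables and $D\ge1$, then
\begin{equation}\label{eq:cheb}
\E X\ge16D\quad\Longrightarrow\quad\Pr[X\ge D]\ge0.9.
\end{equation}

\section{Hardness of Improving on Prices}\label{sec:hard}
Fix an election and predicates $f_i$. Their description is a constant throughout this section. A \emph{lift} is a multiwinner election in which every candidate has a type in $C$ and every voter has a type in $[n]$. A voter of type $i$ has the ballot of $i$, with each candidate $j$ replaced by some candidate of type $j$. She inherits the predicate $f_i$ through this replacement. A lift is over the same domain as the original election.

\begin{definition}
Let $\lambda\ge1$ be an integer and $\beta\in\{0,1\}$. The predicates are \emph{$(\lambda,\beta)$-tractable} if some polynomial time verifier behaves as follows, given any lift and any rationals $\omega>0$ and $\eps\in(0,1/2]$. It accepts at least one set $W$ with a proof of polynomial length, and every accepted $W$ satisfies
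\begin{equation}\label{eq:tract}
\sat(W)-\omega|W|\ \ge\ (1-\eps)\sat(T)-\frac{\lambda}{\eps}\,\omega|T|-\beta\eps\qquad\text{for all }T.
\end{equation}
\end{definition}

The main result of this section is that tractability bounds the integrality gap of $\phi$.

\begin{theorem}\label{thm:main}
Assume $\NP\ne\coNP$, and let the predicates be $(\lambda,\beta)$-tractable. There is $K=O(\lambda^2)$ such that for every $s\in\mathbb R^C_{>0}$ and $x\in[0,1]^C$, some $W\subseteq C$ has
\[
\sat(W)-\tfrac34s(W)\ \ge\ \tfrac34\big(\phi(x)-K\,s\cdot x\big)-\beta/4.
\]
\end{theorem}

\subsection{Proof of \cref{thm:audit}}
\begin{lemma}\label{lem:tract}
If $\U$ has an $\alpha$-audit, objection predicates over $\U$ are $(\lceil\alpha\rceil,0)$-tractable. If $\U$ is $\theta$-certifiable, target predicates over $\U$ are $(\lceil2/\theta\rceil,1)$-tractable.
\end{lemma}
\begin{proof}
Consider the objection predicates of a committee $W_0$. In a lift, they are the objection predicates of the set of all candidates whose type is in $W_0$. This holds for every local monotone notion. Taking the budget large enough for that set, the audit approximates $\max_T\sat(T)/|T|$ in every lift. Note that deleting voters from a lift gives another lift.

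Given $W$, the verifier checks that $\omega|W|\le\eps\sat(W)$. It then audits the voters not satisfied by $W$, if there are any. It accepts if the result shows that, for every $T$, at most an $\alpha\omega|T|/\eps$ fraction of all voters are satisfied by $T$ and not by $W$. These two conditions imply \eqref{eq:tract}. To see that some set is accepted, let $W$ maximize $\sat(W)-\omega|W|/\eps$. The maximum is nonnegative, and $\sat(W\cup T)-\sat(W)\le\omega|T|/\eps$ for every $T$. So $W$ passes both checks.

For target predicates, use the given verifier with budget $k'=\lfloor\eps/\omega\rfloor$. If $k'\ge1$, then $k'\ge\eps/(2\omega)$. A voter satisfied by $T$ and not by $W$ objects to $W$ with $T$. Hence an accepted $W$ has $\omega|W|\le\eps$ and $\sat(T)-\sat(W)\le|T|/(\theta k')$, which gives \eqref{eq:tract}. If $k'=0$, accept only $W=\varnothing$. The right side of \eqref{eq:tract} is then negative for every $T\ne\varnothing$.
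\end{proof}

To deduce \cref{thm:audit}, suppose $\theta_\ell$ is finite and let $x$ attain it in \cref{lem:lp}. Apply \cref{thm:main} with $\beta=0$ and sizes $\delta s$, where $\delta=\phi(x)/(2K\,s\cdot x)$. We obtain a set $T$ with $\sat(T)>\frac34\delta s(T)$. Therefore $\theta_c\le 4/(3k\delta)=\frac83K\theta_\ell$.\qed

\medskip
The rest of the section proves \cref{thm:main}, and we assume its hypotheses.

\subsection{Reduction from Unique Games}
A \emph{signal} $Y$ gives each voter $i$ a random vector $Y^i\in[0,1]^C$, such that the law of the coordinate $Y^i_j$ does not depend on $i$. We write $Y_j$ for a variable with this law. All signals have finite support, rational values, and rational probabilities. Let $\sat(Y)$ be the probability that a uniformly random voter $i$ is satisfied by a set which, given $Y^i$, contains each $j$ independently with probability $Y^i_j$. Thus a $0/1$-valued signal is a solution to the linear program, while a constant signal is independent rounding.

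Fix a signal $Y$ with mean $x$, and let $\mu_j$ be the law of $L$ independent bits with mean $x_j$. A \emph{filter} $F$ consists of an integer $L$ and a rational-valued function $F_j:\{0,1\}^L\to[0,1]$ for each $j$. We extend $F_j$ multilinearly. The filter produces a new signal $F(Y)$, with coordinates
\[
F_j\big(Y^{i,1}_j,\dots,Y^{i,L}_j\big),
\]
where $Y^{i,1},\dots,Y^{i,L}$ are independent copies of $Y^i$. The mean of this coordinate is $\E_{\mu_j}F_j$.

Expand $F_j(z)=\sum_{S\subseteq[L]}\widehat F_j(S)\prod_{r\in S}\chi(z_r)$, where $\chi(z_r)=(z_r-x_j)/\sqrt{x_j(1-x_j)}$, and put
\[
\Inf_r(F_j)=\sum_{S\ni r}4^{-|S|}\widehat F_j(S)^2 .
\]
These influences are convex in $F_j$ and sum to at most one. If $x_j\in\{0,1\}$, then $\mu_j$ is a point mass, and we take $F_j$ to be constant with all influences zero. A filter is \emph{$\tau$-regular} if all its influences are at most $\tau$.

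\begin{lemma}[Unique Games Theorem~\cite{Khot,UGT}]\label{lem:ug}
For every $\delta\in(0,1/2)$ there is $L$ for which the following is $\NP$-hard. The input is a biregular bipartite multigraph with sides $A,B$, and a permutation $\pi_e$ of $[L]$ for each edge. A labeling $g:A\cup B\to[L]$ satisfies $e=(a,b)$ if $\pi_e(g(b))=g(a)$. Distinguish ``YES'' instances, in which some labeling satisfies at least a $1-\delta$ fraction of the edges, from ``NO'' instances, in which none satisfies more than a $\delta$ fraction.\footnote{Biregularity is a standard normalization. Split every vertex $v$ into $\deg(v)$ copies and spread the weight of each edge evenly over pairs of copies. This preserves the value. Then round the weights down to a polynomially fine grid and restore regularity with arbitrary constraints.}
\end{lemma}

\begin{lemma}\label{lem:filter}
Let $Y$ be a signal with mean $x$. For all rational $s\in\mathbb R_{>0}^C$, $\eps\in(0,1/2]$, and $\tau,\eta>0$, there is a $\tau$-regular filter $F$ such that $Y'=F(Y)$ and its mean $x'$ satisfy
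\begin{equation}\label{eq:filter}
\sat(Y')-s\cdot x'\ \ge\ (1-\eps)\sat(Y)-\frac\lambda\eps\,s\cdot x-\beta\eps-\eta .
\end{equation}
\end{lemma}
\begin{proof}
Call the left side the \emph{value} of $F$, and write the right side as $v-\eta$. Suppose every $\tau$-regular filter has value less than $v-\eta$. The zero filter shows that $v-\eta>0$. Choose a small rational $\delta$ with $m\delta+4m\delta/\tau^2<\eta$. From an instance of \cref{lem:ug}, construct the following lift.
\begin{itemize}
\item For each $b\in B$, $j\in C$, and $z$ in the support of $\mu_j$, there is a \emph{group} $(b,j,z)$ of $Ds_j\mu_j(z)$ candidates of type $j$. The constant $D$ clears all denominators. Set $\omega=1/(D|B|)$.
\item A random voter is generated as follows. Pick $i\in[n]$ and $a\in A$ uniformly, and draw $Y^{i,1},\dots,Y^{i,L}$. Then, independently for each $j$, draw a string $z^j$ of independent bits with means $Y^{i,1}_j,\dots,Y^{i,L}_j$, and pick a uniform edge $e_j=(a,b_j)$ at $a$. The voter has type $i$. In place of $j$ she uses a uniform member of the group $(b_j,j,z^j\circ\pi_{e_j})$, where $(z\circ\pi)_r=z_{\pi(r)}$.
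\end{itemize}
Since $m$ and $L$ are constants and the graph is biregular, these probabilities have a common denominator of polynomial magnitude. So the distribution is realized exactly by polynomially many voters.

For a ``YES'' instance with labeling $g$, let $T$ be the union of the groups $(b,j,z)$ with $z_{g(b)}=1$. Then $\omega|T|=s\cdot x$. With probability at least $1-m\delta$, all the edges $e_j$ are satisfied. In that event, the voter's copy of $j$ is in $T$ exactly when $z^j_{g(a)}=1$. Thus $\sat(T)\ge\sat(Y)-m\delta$. By \eqref{eq:tract}, every accepted $W$ has $\sat(W)-\omega|W|\ge v-m\delta$.

Now take a ``NO'' instance and any set $W$. Let $F_{b,j}(z)$ be the fraction of the group $(b,j,z)$ that lies in $W$. For each $a\in A$, define a filter by $F_{a,j}(z)=\E_{e=(a,b)}F_{b,j}(z\circ\pi_e)$. Condition on $i$, $a$, and $Y^{i,1},\dots,Y^{i,L}$. The voter's candidates then lie in $W$ independently, with probabilities $F_{a,j}(Y^{i,1}_j,\dots,Y^{i,L}_j)$. Together with biregularity, this gives
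\[
\sat(W)-\omega|W|=\E_a[\text{value of }F_a].
\]
Suppose $F_a$ is not $\tau$-regular, say $\Inf_r(F_{a,j})>\tau$. Give $a$ the label $r$. By convexity, at least a $\tau/2$ fraction of the edges $e=(a,b)$ have $\Inf_{\pi_e^{-1}(r)}(F_{b,j})\ge\tau/2$. Each $b$ has at most $2m/\tau$ labels with influence at least $\tau/2$ on one of its functions; give it one of these at random, if there is one. In expectation, a $\tau^2/(4m)$ fraction of the edges at $a$ are satisfied. Hence at most a $4m\delta/\tau^2$ fraction of the filters $F_a$ fail to be $\tau$-regular. Every filter has value at most one, so
\[
\sat(W)-\omega|W|\le v-\eta+4m\delta/\tau^2<v-m\delta.
\]
An accepted $W$ satisfying this last bound therefore exists for every ``NO'' instance and for no ``YES'' instance. This gives $\NP=\coNP$, a contradiction.
\end{proof}

\subsection{Moments of a Filtered Signal}
For a multilinear polynomial $Q(w)=\sum_Sc_S\prod_{r\in S}w_r$, write $Q_\gamma(w)=Q(\gamma w)$. Let $g$ be a vector of independent standard Gaussians. We use two known results.

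\begin{lemma}[Invariance principle~\cite{MOO}, in the Lipschitz form of~\cite{IM}]\label{lem:inv}
Fix a Lipschitz function $\psi$ and a finitely supported law with mean $0$ and variance $1$. Let $\xi$ have independent coordinates with this law. Suppose that $\sum_Sc_S^2\le1$ and $\sum_{S\ni r}4^{-|S|}c_S^2\le\tau$ for every $r$. Then $\E\psi(Q_\gamma(\xi))-\E\psi(Q_\gamma(g))\to0$ as $\tau\to0$, uniformly in $Q$, in the number of variables, and in $\gamma\in[0,1/2]$.
\end{lemma}

\begin{lemma}[Hypercontractivity~\cite{Nelson}]\label{lem:hyp}
For $\gamma\in[0,1]$, let $(\mathcal N_\gamma H)(w)=\E H(\gamma w+\sqrt{1-\gamma^2}\,g)$. Under the Gaussian measure, $\|\mathcal N_\gamma H\|_p\le\|H\|_{1+\gamma^2(p-1)}$ for all $p\ge1$.
\end{lemma}

For a signal with mean $x$, put $\rho_j=\operatorname{Var}(Y_j)/(x_j(1-x_j))$, with $\rho_j=0$ if $Y_j$ is constant. Since $\E Y_j^2\le x_j$, we have $\rho_j\le\E Y_j^2/x_j$ whenever $x_j>0$.

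\begin{lemma}\label{lem:moment}
Let $Y,s,\eps,\eta$ be as in \cref{lem:filter}, and let $p\ge2$. There is a signal $Y'$ with positive mean $x'$ that satisfies \eqref{eq:filter} and, for every $j$ with $\rho_j\le1/4$,
\[
\E[(Y'_j)^p]\le2\,(x'_j)^{p/(1+4(p-1)\rho_j)}.
\]
\end{lemma}
\begin{proof}
Fix a rational $\zeta\in(0,1)$ with $\zeta s(C)\le\eta/2$. Take the filter of \cref{lem:filter} for $\tau$ and $\eta/2$, and replace each $F_j$ by $\zeta+(1-\zeta)F_j$. The filter remains $\tau$-regular, it satisfies \eqref{eq:filter} by monotonicity, and $x'_j\ge\zeta$. Below, $o(1)$ refers to $\tau\to0$.

The bound is immediate if $Y_j$ is constant. Otherwise write $\rho=\rho_j$, and let $Q$ have coefficients $\widehat F_j(S)$. Then $Y'_j$ has the law of $Q_{\sqrt\rho}(\xi)$, where $\xi$ consists of independent standardized copies of $Y_j$.

For $z\sim\mu_j$, we have $Q_{1/2}(\chi(z))=F_j((z+x_j\mathbf 1)/2)\in[0,1]$. Let $H$ be $Q_{1/2}$ truncated to $[0,1]$. Applying \cref{lem:inv} to the distance from $[0,1]$ gives $\|H-Q_{1/2}\|_1=o(1)$ under the Gaussian measure. In particular, $\E H=x'_j+o(1)$. The operator $\mathcal N_{2\sqrt\rho}$ is a contraction in $L^1$ and maps $Q_{1/2}$ to $Q_{\sqrt\rho}$. Apply \cref{lem:inv} again, now to $\psi(y)=\min(1,\max(0,y))^p$, and then apply \cref{lem:hyp}. With $q=1+4(p-1)\rho$, we obtain
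\[
\E[(Y'_j)^p]=\E[(\mathcal N_{2\sqrt\rho}H)^p]+o(1)\le(\E H^q)^{p/q}+o(1)\le(x'_j)^{p/q}+o(1).
\]
For small $\tau$, the error is at most $\zeta^p\le(x_j')^{p/q}$.
\end{proof}

\subsection{Proof of \cref{thm:main}}
For $s\in\mathbb R^C_{\ge0}$, let $V(s)=\max_{x\in[0,1]^C}(\phi(x)-s\cdot x)$. Let $s^W$ be $s$ with its entries in $W$ set to zero. The next lemma says that, after buying a suitable set $W$, we can afford a much higher cost for whatever remains fractional.

\begin{lemma}\label{lem:step}
Let $\eps\in(0,1/2]$ be rational and let $M\ge1$. Put $\Gamma=\lambda/\eps$, $p=\lceil\log_2(11M)\rceil$, and $D=6\Gamma+2(4p)^8$. For all $K\ge52\Gamma D$ and $s\in\mathbb R^C_{\ge0}$,
\[
\max_{W\subseteq C}\big(V(Ms^W)-s(W)\big)\ \ge\ (1-\eps)^2V(Ks)-2\beta\eps.
\]
\end{lemma}
\begin{proof}
By continuity, it suffices to take $s$ positive and rational, and to prove the bound with $\phi(x)-Ks\cdot x$ in place of $V(Ks)$ for each rational $x\in[0,1]^C$.

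\emph{The initial signal.} Give voter $i$ a random set that attains $\phi_i(x)$, and enlarge it so that its marginals equal $x$. Let $Y^i_j=1$ if $j$ is in this set, and $Y^i_j=\min(1,12x_j)$ otherwise. Then $\sat(Y)\ge\phi(x)$ and $\E Y_j\le13x_j$. Either $Y_j$ is constant, or
\[
\rho_j=\frac{x_j(1-12x_j)}{x_j+12x_j(1-x_j)}\le\frac1{12}.
\]

\emph{Two filters.} Apply \cref{lem:moment} to $Y$ with sizes $Ds$ and exponent $2$. This gives $Y'$, with mean $x'$, such that $\E[(Y'_j)^2]\le2(x'_j)^{3/2}$. The parameters of $Y'$ therefore satisfy $\rho'_j\le2\sqrt{x'_j}$. Apply the lemma to $Y'$ with sizes $3s$ and exponent $p$, obtaining $Y''$ with mean $x''$. We have
\begin{align}
\sat(Y')-D\,s\cdot x'&\ge(1-\eps)\phi(x)-13\Gamma D\,s\cdot x-\beta\eps-\eta,\label{eq:one}\\
\sat(Y'')-3\,s\cdot x''&\ge(1-\eps)\sat(Y')-3\Gamma\,s\cdot x'-\beta\eps-\eta.\label{eq:two}
\end{align}
Call $j$ \emph{small} if $x'_j\le(4p)^{-8}$, and let $b_j=\max(x'_j,x''_j)$. A small $j$ has $\rho'_j\le1/4$, and
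\[
4p^2\rho'_j\ln(1/b_j)\le8p^2\sqrt{x'_j}\,\ln(1/x'_j)\le16p^2(x'_j)^{1/4}\le1.
\]
Since $1/(1+y)\ge1-y$ for $y\ge0$, the moment bound gives
\begin{equation}\label{eq:conc}
\E[(Y''_j)^p]\le2\,b_j^{\,p-4p^2\rho'_j}\le2e\,b_j^{\,p}.
\end{equation}

\emph{A common set.} Let $y_j=\min(1,2b_j)$ for small $j$, and $y_j=1$ for other $j$. Let $W$ contain each $j$ independently with probability $y_j$. Independently of $W$, draw $Y''^{\,i}$, and let $T_i$ contain each $j$ independently with probability $Y''^{\,i}_j\mathbf 1[Y''^{\,i}_j>y_j]$. Given $Y''^{\,i}$, the set $W\cup T_i$ contains each $j$ independently with probability at least $Y''^{\,i}_j$. The sets $T_i$ have a common vector of marginals $x^\circ$, also conditionally on $W$. Therefore
\[
\E\big[V(Ms^W)-s(W)\big]\ge\sat(Y'')-s\cdot(y+Mx^\circ).
\]
If $y_j=1$, then $x^\circ_j=0$. Otherwise \eqref{eq:conc} gives $x^\circ_j\le2e\,b_j^p/(2b_j)^{p-1}\le b_j/M$. So $y_j+Mx^\circ_j$ is at most $3b_j$ for small $j$, and at most $(4p)^8x'_j$ for other $j$. Using \eqref{eq:two}, then $1-\eps\ge1/2$, and then \eqref{eq:one}, the expectation is at least
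\begin{align*}
\sat(Y'')-3\,s\cdot x''-(4p)^8s\cdot x'
&\ge(1-\eps)\big(\sat(Y')-D\,s\cdot x'\big)-\beta\eps-\eta\\
&\ge(1-\eps)^2\big(\phi(x)-K\,s\cdot x\big)-2\beta\eps-2\eta.
\end{align*}
Since $\eta>0$ was arbitrary, the lemma follows.
\end{proof}

Let $\eps_r=2^{-r-4}$ and $K_r=c_1(\lambda/\eps_r)^2$ for $r\ge0$. If $c_1$ is a sufficiently large absolute constant, \cref{lem:step} applies with $\eps=\eps_r$, $K=K_r$, and $M=K_{r+1}$. Indeed, the required inequality is
\[
c_1\Gamma\ge312\,\Gamma+104\big(4\lceil\log_2(44c_1\Gamma^2)\rceil\big)^8,
\]
and for large $c_1$ this holds for all $\Gamma\ge1$.

Start with $W_0=\varnothing$ and write $V_r=V(K_rs^{W_r})$. Applying the lemma to $s^{W_r}$ gives $W_{r+1}\supseteq W_r$ with
\[
V_{r+1}-s(W_{r+1}\setminus W_r)\ge(1-\eps_r)^2V_r-2\beta\eps_r.
\]
Put $a_r=\prod_{t<r}(1-\eps_t)^2\in[3/4,1]$. By induction,
\[
V_r-a_r\,s(W_r)\ge a_rV_0-2\beta\sum_{t<r}\eps_t.
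\]
Since $V_0\ge0$ and $\sum_t\eps_t=1/8$, this gives $V_r-\frac34s(W_r)\ge\frac34V_0-\beta/4$.

Finally, a union bound shows that $\phi(x)\le\sat(W)+\sum_{j\notin W}x_j$ for all $x$ and $W$. For large $r$ we have $K_rs_j\ge1$ for all $j$, and then $V_r\le\sat(W_r)$. This proves \cref{thm:main} with $K=K_0$.\qed

\section{Computing Lindahl Priceable Committees}\label{sec:alg}
Call a domain \emph{$\gamma$-roundable} if the following holds for every election over it and all target predicates: whenever $\phi(x)=1$, some set $W$ has $s(W)\le\gamma\,s\cdot x$ and $\sat(W)\ge1/4$. The result of this section is unconditional.

\begin{theorem}\label{thm:round}
If a finite domain is $\gamma$-roundable, then in every election over it, a committee with $\theta_\ell=\Omega(1/\gamma)$ and its prices can be computed in polynomial time.
\end{theorem}

\begin{proof}[Proof of \cref{thm:cert}]
By \cref{lem:tract}, \cref{thm:main} applies to target predicates with $\beta=1$ and $K=O(1/\theta^2)$. Let $\phi(x)=1$. If $x=0$, the empty set satisfies everyone. Otherwise scale the sizes so that $Ks\cdot x=1/3$. We obtain $W$ with $\sat(W)-\frac34s(W)\ge1/4$. Hence $\sat(W)\ge1/4$ and $s(W)\le1=3Ks\cdot x$. The domain is $3K$-roundable, and \cref{thm:round} applies.
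\end{proof}

We first make the rounding efficient, using the idea of merging similar variables from~\cite{RS,KMTV}.

\begin{lemma}\label{lem:fold}
On a finite $\gamma$-roundable domain, given targets and $x$ with $\phi(x)=1$, one can find in polynomial time a set $W$ with $s(W)\le64\gamma\,s\cdot x$ and $\sat(W)\ge1/8$.
\end{lemma}
\begin{proof}
Assume $x\ne0$, and let $d$ be the maximum ballot length. Put $x'_j=0$ if $x_j<1/(2d)$. Otherwise let $x'_j$ be $\min(1,2x_j)$ rounded up to a multiple of $1/d$. Then $x'\le4x$. Each voter's random set, restricted to her ballot, avoids the zeroed candidates with probability at least $1/2$. Conditioning on this event shows $\phi(x')=1$.

Divide the candidates into at most $d+1$ classes according to $x'_j$. Form an auxiliary election in which each class is replaced by $N$ candidates of equal size, with the same total size and the same value of $x'$. Replace each voter by all class-preserving injective copies of her ballot, with multiplicities that give the original voters equal weight. Roundability gives a set containing some fraction $g_N(v)$ of the class with value $v$.

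Let $g$ be a limit point of $g_N$ as $N\to\infty$. In the original election, choose each $j$ independently with probability $g(x'_j)$. The expected size is at most $4\gamma\,s\cdot x$, and the expected value of $\sat$ is at least $1/4$. Rounding $g$ down to multiples of $1/(16d)$ leaves the latter at least $3/16$, so that
\[
\E\big[\sat(W)-s(W)/(64\gamma\,s\cdot x)\big]\ge1/8.
\]
There are only constantly many rounded functions $g$. Try them all and apply the method of conditional expectations.
\end{proof}

Next we compute targets that are fractionally achievable and also supported by prices.

\begin{lemma}\label{lem:prices}
Given $n'$ voters over a finite domain and $B>0$, one can compute in polynomial time targets $t_i$, a vector $x\in[0,1]^C$, and prices $p_i\ge0$ such that
\begin{enumerate}
\item $\phi(x)=1$ for these targets, and $s\cdot x\le4B$;
\item $p_i(T)\ge1$ whenever $U_i(T)>t_i$, and $\sum_ip_{ij}\le4n's_j/B$ for every $j$.
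\end{enumerate}
\end{lemma}
\begin{proof}
Run multiplicative weights~\cite{AHK} with the candidates as experts. In a step with distribution $w$, put $y_j=B(w_j+1/m)/s_j$, so that $s\cdot y=2B$. Let $t_i(y)$ be the largest value of $U_i$ which, used as a target, gives $h_i(y)\ge1$. Apply \eqref{eq:dual} to the next larger value. This gives prices $p_i(y)$ with $p_i(y)\cdot y\le1$, under which every set of utility above $t_i(y)$ costs at least one. We take a vertex solution, which has constant bit length. If there is no larger value, take $p_i(y)=0$.

Give expert $j$ the gain $g_j=B\sum_ip_{ij}(y)/(n's_j)$. Then $\sum_j(w_j+1/m)g_j\le1$, so $g_j\in[0,m]$ and $w\cdot g\le1$. After polynomially many steps the average regret is at most one. Every expert then has average gain at most two.

Let $t_i$ be a median of the values $t_i(y)$. Let $\bar y$ and $\bar p_i$ be the averages over all steps, and put $x=\min(\mathbf 1,2\bar y)$ and $p_i=2\bar p_i$. At least half the steps have $t_i(y)\ge t_i$, so superadditivity gives $h_i(2\bar y)\ge1$ and hence $\phi_i(x)=1$. At least half have $t_i(y)\le t_i$, so $p_i(T)\ge1$ whenever $U_i(T)>t_i$. The bound on the gains gives the bound on total prices.
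\end{proof}

\begin{proof}[Proof of \cref{thm:round}]
Let $B_r=(15/16)^rk/(4096\gamma)$. In round $r\ge0$, apply \cref{lem:prices} with $B_r$ to the remaining voters, and then apply \cref{lem:fold}. Add the resulting set to $W$. The voters whose targets it meets keep their prices from this round and leave.

At most $(7/8)^rn$ voters enter round $r$, so there are $O(\log n)$ rounds. We have $s(W)\le256\gamma\sum_rB_r\le k$. Every voter's final utility is at least her target, so every objection costs her at least one. The total price of $j$ is at most
\[
\sum_{r\ge0}\frac{4(7/8)^rn\,s_j}{B_r}=\frac{60\,n\,s_j}{B_0}=O(\gamma)\cdot Rs_j.
\]
Scaling the prices down completes the proof.
\end{proof}

\section{A Domain with a Quadratic Gap}\label{sec:gap}
We now prove \cref{thm:tight}. Fix $\lambda\ge8$ and put $\kappa=10^4$. Choose integers $N$, $1/\zeta$, $q$, $t$ in this order, each sufficiently large in terms of $\lambda$ and the earlier choices. Let $\lambda$ divide $q$, and let $10$ divide $t$.

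A ballot consists of $q$ \emph{blocks} of $t$ candidates each. For a subset $T$ of the ballot, let $\tp(T)$ be the largest number of its members that lie in any $q/\lambda$ blocks. Define
\[
\Psi(T)=|T|+\lambda\tp(T),\qquad
u(T)=\begin{cases}1&\text{if $T$ contains a block or }\Psi(T)\ge\lambda^2t,\\0&\text{otherwise.}\end{cases}
\]
A voter is \emph{content} if her utility is one. She can be made content by a block of $t$ candidates, by $\lambda t$ candidates concentrated in few blocks, or by any $\lambda^2t$ candidates. Adding a candidate raises $\Psi$ by at least $1$ and at most $2\lambda$.

\subsection{Upper Bound on $\theta_\ell$}
Take $qt$ candidates, one voter for each ordering of them, and $k=\lambda^2t/10$. Fix a committee $W$ and choose a random voter. The number of members of $W$ in a given block has mean and variance at most $k/q$. For large $t$, Chebyshev's inequality and a union bound show that, with probability at least $1/2$, every block has at most $2k/q<t$ members of $W$. In that case $\Psi(W)\le4k<\lambda^2t$, and the voter is not content.

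Such a voter objects with any one of her blocks, and a uniformly random block has marginals $x_j=1/q$. By \cref{lem:lp}, $\theta_\ell(W)\le t/(k/2)=20/\lambda^2$.

\subsection{Certification by Prices on Pairs}
Fix any multiwinner election over $\{u\}$. Let $\mathcal K$ be the convex cone of pairs $(X,\mu)$ of the following form. The matrix $X\in\mathbb R^{C\times C}$ is positive semidefinite. For each voter $i$, $\mu_i$ is a nonnegative measure on the nonempty subsets of her ballot, and
\[
\mu_i\{T:j,j'\in T\}=X_{jj'}\qquad\text{for all $j,j'$ on her ballot, including }j=j'.
\]
Write $z_i=\mu_i\{T:U_i(T)=1\}$. We prove the next lemma in \cref{sec:sdp}.

\begin{lemma}\label{lem:sdp}
For every $(X,\mu)\in\mathcal K$, there is a random set $W$ with $\E|W|\le2\kappa\lambda\tr X$ that makes each voter with $z_i\ge1$ content with probability at least $3/4$.
\end{lemma}

Consider any nonempty set of voters with $z_i\ge1$. The fraction of them that is content, minus $|W|/(8\kappa\lambda\tr X)$, has expectation at least $1/2$. So some set of at most $4\kappa\lambda\tr X$ candidates makes at least half of them content.

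\paragraph{The Committee.}
Let $\Lambda_r=12\kappa\lambda R\,(3/4)^r$. Initially all voters are active. In round $r\ge0$, choose a point of $\mathcal K$ that maximizes
\[
\sum_{i\text{ active}}\min(1,z_i)-\Lambda_r\tr X.
\]
A maximizer exists because the part of $\mathcal K$ with bounded trace is compact. Let $S_r$ be the set of active voters with $z_i<1$. Adding a small multiple of another point of $\mathcal K$ cannot raise the objective. Hence $\sum_{i\in S_r}z_i\le\Lambda_r\tr X$ holds on all of $\mathcal K$. Deactivate $S_r$. Then buy a set that makes at least half of the other active voters content, and deactivate those voters too.

At most $2^{-r}n$ voters are active in round $r$, so the maximizer has trace at most $2^{-r}n/\Lambda_r$. The resulting committee $W$ has size at most $4\kappa\lambda\sum_r2^{-r}n/\Lambda_r\le k$. Let $S$ be the set of voters who are not content with $W$. Then $S\subseteq\bigcup_rS_r$. With $\Lambda=48\kappa\lambda R$, we conclude that
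\begin{equation}\label{eq:cone}
\sum_{i\in S}z_i\le\Lambda\tr X\qquad\text{on }\mathcal K.
\end{equation}

\paragraph{The Certificate.}
The certificate gives each voter a symmetric matrix $P_i$, supported on her ballot, such that
\begin{equation}\label{eq:quad}
\mathbf 1_T^\top P_i\mathbf 1_T\ge\mathbf 1[i\in S]\,U_i(T)\ \text{ for each nonempty subset $T$ of her ballot},\qquad\sum_iP_i\preceq\Lambda'I,
\end{equation}
where $\Lambda'=3\Lambda$. These conditions can be checked in polynomial time. They imply that at most $\Lambda'|T|$ voters object with any set $T$. Thus $\theta_c\ge1/(144\kappa\lambda)$.

It remains to show that a short certificate exists. Minimizing $\Lambda'$ subject to \eqref{eq:quad} is a strictly feasible semidefinite program. Its dual maximizes $\sum_{i\in S}z_i$ over the points of $\mathcal K$ with trace one. By strong duality and \eqref{eq:cone}, there is a solution with $\Lambda'=2\Lambda$. It satisfies $0\le\mathbf 1_T^\top P_i\mathbf 1_T\le2\Lambda|T|$ for all $T$. Taking $|T|\le2$ shows that its entries are $O(\Lambda)$ in absolute value. Let $d=qt$ and $\eta=\Lambda/(2dn)$. Round each entry to a multiple of $\eta$, and add $d\eta$ to the diagonal entries on the ballot. This changes $P_i$ by a positive semidefinite matrix of norm at most $2d\eta$. The result satisfies \eqref{eq:quad} with $\Lambda'=3\Lambda$ and has polynomial bit length. This proves \cref{thm:tight}.\qed

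\subsection{Proof of \cref{lem:sdp}}\label{sec:sdp}
The rounding uses Gaussian projections, as in~\cite{CMM}, and mixes many scales. Its purpose is to concentrate a voter's chosen candidates in few blocks.

Let $x_j=X_{jj}$, and discard candidates with $x_j=0$. Choose unit vectors $v_j$ with $\langle v_j,v_{j'}\rangle=X_{jj'}/\sqrt{x_jx_{j'}}$. Put $\sigma^2=N\ln2$ and
\[
L_j(g)=\exp\big(\sigma\langle g,v_j\rangle-\sigma^2/2\big).
\]
This is the density of a Gaussian with mean $\sigma v_j$ relative to the standard Gaussian. Under the latter, $\E L_j=1$ and $\E L_j^2=2^N$. Draw independent standard Gaussian vectors $g_{r,b}$ and set
\[
Z_j=\frac1N\sum_{r=1}^N2^{-r}\sum_{b=1}^{2^r}L_j(g_{r,b}).
\]
Then $\E Z_j=1$ and $\E Z_j^2\le2^N$. Given $Z$, put each $j$ in $W$ independently with probability $\min(1,\kappa\lambda x_j(1+Z_j))$. The bound on $\E|W|$ follows.

Fix a voter with $z_i\ge1$, and write $\mu=\mu_i$. Let $H$ consist of the candidates on her ballot with $\kappa\lambda x_j\ge1$, and let $B$ be the rest of her ballot. Since $H\subseteq W$, we may assume $u(H)=0$. Let $D=\lambda^2t-\Psi(H)\ge1$.

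\paragraph{Two Easy Cases.}
If $x(B)\ge D/(4\lambda)$, then \eqref{eq:cheb} gives $|W\cap B|\ge D$ with probability at least $0.9$. If the members of $B$ in some $q/\lambda$ blocks have $x$-mass at least $t/100$, then \eqref{eq:cheb} gives $\tp(W)\ge\lambda t$ with probability at least $0.9$. Either event makes the voter content. From now on, assume that neither case applies. In particular, $x(B)<\lambda t/4$.

\paragraph{The Remaining Case.}
A set with $\Psi\ge\lambda^2t$ has at least $D/(2\lambda)$ members in $B$. Such sets therefore have measure less than $1/2$, and the sets containing a block have measure at least $1/2$. Assign each of the latter to one block that it contains. Let the \emph{weight} $w_a$ of block $a$ be the measure assigned to it. Note that $w_a\le x_j$ for all $j\in a$. We discard two kinds of blocks.
\begin{itemize}
\item Blocks with at least half of their members in $H$. There are fewer than $2\lambda$ of these, since $\tp(H)<\lambda t$. Each has weight less than $1/(\kappa\lambda)$, since $H$ contains no block.
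\item Other blocks with at least $t/4$ members $j\in B$ such that $x_j>\zeta$. There are at most $\lambda/\zeta\le q/\lambda$ of these. Each has $x$-mass at least $w_at/2$ in $B$, so their total weight is at most $1/50$.
\end{itemize}
The blocks that remain have total weight at least $2/5$. Each has at least $t/4$ members $j\in B$ with $x_j\le\zeta$. For such a member of block $a$, put $\rho_j=w_a/x_j\le1$. Then $\sum_jx_j\rho_j\ge t/10$. Let $J$ consist of those members with $\rho_j\ge1/(5\lambda)$. The others contribute at most $x(B)/(5\lambda)\le t/20$ to this sum. Put $\nu_j=x_j/x(J)$ for $j\in J$, and $\bar\rho=\sum_{j\in J}\nu_j\rho_j$. We have
\[
x(J)\,\bar\rho\ge t/20,\qquad\bar\rho\ge1/(5\lambda),\qquad\nu(a)\le20\zeta\ \text{ for every block }a.
\]
Divide $J$ into \emph{cells} according to the block and the value $2^{\lfloor\log_2\rho_j\rfloor}$. Denote this value by $\rho_c$ for a cell $c$. There are at most $\lambda q$ cells. Let $L_c$ and $L_J$ be the $\nu$-weighted averages of $L_j$ over $c$ and over $J$.

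\paragraph{Distinguishing a Cell from the Ballot.}
The joint law of the projections on this ballot depends only on inner products. So we may take $v_j=\mathbf 1[j\in T]/\sqrt{x_j}$ in the finite-dimensional space $L^2(\mu)$. For $w_a>0$, the vectors $e_a=\mathbf 1[T\text{ is assigned to }a]/\sqrt{w_a}$ are orthonormal. All inner products $\langle v_j,e_a\rangle$ lie in $[0,1]$, and $\langle v_j,e_a\rangle=\sqrt{\rho_j}$ when $j\in J$ belongs to $a$.

Let $\E^*$ refer to drawing a cell $c$ with probability $\nu(c)$, and then drawing $g$ with density $L_c$. The marginal density of $g$ is $L_J$. We claim that
\begin{equation}\label{eq:info}
\E^*\log_2(L_c/L_J)\ge N\bar\rho/4-1.
\end{equation}
Fix a cell $c$ in block $a$, and put $\psi(g)=\sigma\sqrt{\rho_c}\,\langle g,e_a\rangle$. With expectations under the standard Gaussian, Jensen's inequality gives
\[
\E[L_c\ln(L_c/L_J)]\ge\E[L_c\psi]-\ln\E[L_Je^\psi].
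\]
Here $\E[L_c\psi]\ge\sigma^2\rho_c$, and
\[
\E[L_Je^\psi]=e^{\sigma^2\rho_c/2}\sum_j\nu_je^{\sigma^2\sqrt{\rho_c}\langle v_j,e_a\rangle}
\le e^{\sigma^2\rho_c/2}\Big(1+2^N\sum_j\nu_j\langle v_j,e_a\rangle\Big).
\]
By orthonormality, $\sum_a\nu(a)\langle v_j,e_a\rangle\le(\sum_a\nu(a)^2)^{1/2}\le\sqrt{20\zeta}$ for each $j$. Averaging over the cells gives $\E^*\ln(L_c/L_J)\ge\sigma^2\bar\rho/4-2^N\sqrt{20\zeta}$. This implies \eqref{eq:info} for small $\zeta$.

\paragraph{Concentration in Few Blocks.}
Let $M=20\lambda^2N$. Call $r\in[N]$ \emph{good} for $(c,g)$ if $L_J(g)\le2^r\le L_c(g)/M$. The number of good $r$ is at least
\[
\log_2(L_c/L_J)-\log_2M-\big(\log_2(L_c/2^N)\big)^+-\big(\log_2(1/L_J)\big)^+-1.
\]
We have $(\log_2y)^+\le y$, $\E^*L_c\le2^N$, and $\E^*[1/L_J]=1$. By \eqref{eq:info}, the expected number of good $r$ is at least $N\bar\rho/4-\log_2M-4$. This is at least $N\bar\rho/8$ for large $N$. The same expectation is the mean of
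\[
G=\sum_{r=1}^N\sum_{b=1}^{2^r}\ 2^{-r}\sum_{c:\ r\text{ good for }(c,g_{r,b})}\nu(c)\,L_c(g_{r,b}).
\]
The terms indexed by $(r,b)$ are independent. Each lies in $[0,1]$: the inner sum is at most $L_J(g_{r,b})$, and it is empty unless $L_J(g_{r,b})\le2^r$. Call a cell \emph{marked} if it occurs in some inner sum. Each of the following events has probability at least $0.95$.
\begin{enumerate}
\item $G\ge N\bar\rho/16$. This follows from Chebyshev's inequality, since $\E G\ge80$ for large $N$.
\item At most $q/\lambda$ cells are marked. By Markov's inequality, a cell is marked with probability at most $\sum_r2^r/(M2^r)=N/M$. So the expected number of marked cells is at most $q/(20\lambda)$.
\item $\sum_{j\in J}(\kappa\lambda x_jZ_j)^2\le\lambda t$. The mean of this sum is at most $\kappa^2\lambda^2\zeta2^Nx(J)$, which is at most $\lambda t/20$ for small $\zeta$.
\end{enumerate}
Suppose all three occur. The sum of $x_jZ_j$ over the marked cells is at least $x(J)G/N\ge t/320$. Since $\min(1,y)\ge y-y^2$, the conditional expected number of candidates chosen from marked cells is at least $\kappa\lambda t/320-\lambda t\ge16\lambda t$. These cells lie in at most $q/\lambda$ blocks. By \eqref{eq:cheb}, $\tp(W)\ge\lambda t$ with overall probability at least $0.85\cdot0.9>3/4$.\qed

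\section{Applications to Specific Domains}\label{sec:apps}
\paragraph{Approval Elections and the Sub-core.}
Here voter $i$ approves a set $A_i$, and $U_i(T)=|A_i\cap T|$. For the sub-core~\cite{MSW}, she objects with $T$ only if $A_i\cap T\supsetneq A_i\cap W$. This notion is local and monotone.

\begin{corollary}
Assume $\NP\ne\coNP$. For every $\alpha$ there is $d$ such that neither the core nor the sub-core has an $\alpha$-audit in multiwinner approval elections with at most $d$ approvals per voter.
\end{corollary}
\begin{proof}
By \cref{thm:audit}, it suffices to show that $\theta_c/\theta_\ell$ is unbounded, and we may use arbitrary sizes. For the core, this is the integrality gap in~\cite[Section~4.2]{MSW}.

For the sub-core, let $P\ge2$ be a power of two. Take $W=\{w_1,\dots,w_P\}$, where $w_r$ has size $2^r/P$, and $2^P$ other candidates of unit size. For each $r$, divide the other candidates into $2^r$ equal parts. For each part, add a voter who approves that part and $w_r$.

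Set $x_{w_r}=2^{-r}$, and $x_j=2^{-P}$ for $j\notin W$. Then $s\cdot x=2$ and $\sum_i\phi_i(x)=P$. On the other hand, suppose that $T$ has $t$ members outside $W$, and that $w_L$ is its member of largest index in $W$. The number of voters who object with $T$ is at most
\[
\sum_{r\le L}\min(2^r,t)\le2\cdot2^L/P+t\log_2P\le2s(T)\log_2P.
\]
Hence $\theta_c/\theta_\ell\ge P/(4\log_2P)$.
\end{proof}

\paragraph{Additive Utilities.}
The usual knapsack cover argument~\cite{Carr,MSW} shows that this domain is $32$-roundable. Given $\phi(x)=1$, choose each $j$ independently with probability $\min(1,16x_j)$. Let $H$ be the set chosen with certainty. Suppose $H$ leaves voter $i$ short of her target by $D>0$. Put $p_j=\min(1,U_i(\{j\})/D)$ for $j\notin H$, and $p_j=0$ on $H$. By \eqref{eq:dual}, $p\cdot x\ge1$. By \eqref{eq:cheb}, with probability at least $0.9$ we have $p(W)\ge1$, and then she meets her target. Thus $\E[\sat(W)-s(W)/(32\,s\cdot x)]\ge0.4$ when $x\ne0$. By \cref{thm:round}, additive utilities lie on the positive side of \cref{cor:dich}(2).

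\paragraph{Matroid Rank Utilities.}
Let a ballot consist of $2^b$ categories of $b$ candidates each, and let the utility be the number of categories that are represented. This is the rank function of a partition matroid. Take $m$ unit-size candidates, all possible ballots, and $k=m/2$. As $m\to\infty$, the largest fraction of voters to whom a committee gives full utility tends to $(1-2^{-b})^{2^b}<1/2$. Every other voter objects with one random candidate from each category. So \cref{lem:lp}, with $x_j=1/b$, gives $\theta_\ell\le4/b$ for every committee when $m$ is large.

By \cref{thm:cert}, unless $\NP=\coNP$, no constant approximation to the core is certifiable for all $b$. Committees in a constant-approximate core always exist for these voters~\cite{JMW}, but no efficient verifier can vouch for one in every election.

\section{Conclusion}
Under our complexity assumptions, the possibility of auditing a finite domain is governed, up to a square, by a quantity that involves no computation: the gap between the core and Lindahl priceability. For choosing a certifiable committee, the square is the exact worst case relation.

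We do not know whether the exponent in \cref{thm:audit} is also optimal, since \cref{thm:tight} concerns only \cref{thm:cert}. The utility function in \cref{sec:gap} was designed for the proof, and it would be useful to know whether prices on pairs help on any domain that arises in practice. Finally, extended justified representation is not a local monotone notion, because enlarging the proposed set can destroy an objection. Its approximate audit is not settled by our results.

\end{document}
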